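# Deterministic Deployments versus Batch Size in Linear MDPs: Lower Bound and Optimal Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang et al. (2022) learn a linear MDP of dimension $d$ and horizon $H$ by deploying $c_KdH+1$ deterministic policies. Their batch size is a polynomial in $d,H,1/\epsilon$ raised to the power $\gamma=c_K/(c_K-1)$, and they ask whether this trade-off is exact. We show that the answer depends on whether the dynamics are stationary. For stationary linear MDPs with $c_Kd$ deployments, the trade-off is real. For $c_K$ close to one, the optimal batch size at a fixed horizon and small failure probability is $d^{\gamma\pm5}/\epsilon^2$, up to logarithms. Hence $d$ deployments suffice with enough data, but no polynomial batch size achieves $(1+o(1))d$. For non-stationary linear MDPs, the trade-off disappears. Here $(d-1)(H-1)+1$ deployments of size $\tilde O(\mathrm{poly}(d,H)/\epsilon^2)$ suffice, while fewer than $(d-2)(H-1)$ fail at every batch size.

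## 1 Introduction

A reinforcement learning (RL) system whose policy is expensive to replace has two budgets: the number $K$ of policies it deploys, and the number $N$ of trajectories it collects with each. Huang et al. (2022) formalized this problem as deployment-efficient RL. For linear MDPs and deterministic policies, they proved that $\Theta(dH)$ deployments are necessary and sufficient.

Their upper bound ties the two budgets together. For every $c_K\ge2$, their Theorem 4.1 finds an $\epsilon$-optimal policy with

$$K=c_KdH+1,\qquad N=\tilde O\Big(H^{\gamma-1}\big(d^3H^4/\epsilon^2\big)^{\gamma}\Big),\qquad \gamma:=\frac{c_K}{c_K-1}.$$

Fewer deployments thus raise the degree of the polynomial, and the rate $\epsilon^{-2}$ is reached only as $c_K\to\infty$. They leave open whether this trade-off is exact. For stationary dynamics, they prove an $\Omega(d)$ lower bound on $K$ and expect their analysis to match it. We study two questions:

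> *Q1: Must the degree of the batch size grow as the number of deployments approaches its minimum?*
>
> *Q2: How few deterministic deployments are compatible with the rate $\epsilon^{-2}$?*

Our first contribution, in Section 3, is a lower bound showing that the answer to Q1 is yes for stationary dynamics. With $c_Kd$ deployments, every algorithm needs $N=\Omega(d^{\gamma-5}/\epsilon^2)$, already at a constant horizon. The hard instances force the learner to spend almost $d$ deployments on a badly conditioned basis of features before a good basis becomes accessible.

Our second contribution, in Section 4.1, is an upper bound with the same exponent of $d$ up to an additive constant. It has the rate $\epsilon^{-2}$ for every $K\ge d$. The main tool is a scale-free replacement for the batched elliptical potential lemma.

Our third contribution, in Section 4.2, answers Q1 in the negative for non-stationary dynamics, the setting in which the question was asked. A polynomial-time algorithm attains the rate $\epsilon^{-2}$ within $H$ deployments of the information-theoretic minimum, with no reachability assumption.

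| Dynamics | Deployments $K$ | Batch size $N$ | Result |
|---|---|---|---|
| Stationary | $c_Kd$, $1<c_K\le4/3$ | $\Omega(d^{\gamma-5}/\epsilon^2)$ | Corollary 4.3 |
| Stationary | $c_Kd$, $1<c_K\le4/3$ | $\tilde O(d^{\gamma+5}H^{2\gamma+4}/\epsilon^2)$ | Corollary 4.3 |
| Non-stationary | $<(d-2)(H-1)$ | none suffices | Proposition 3.2 |
| Non-stationary | $(d-1)(H-1)+1$ | $\tilde O(d^{14}H^6/\epsilon^2)$ | Theorem 4.4 |

The lower bounds in the table are for a sufficiently small failure probability.

### 1.1 Closely Related Works

For deterministic policies, low-switching algorithms reach the rate $\epsilon^{-2}$ with $O(dH\log(dH/\epsilon))$ policies (Gao et al., 2021; Wang et al., 2021). Huang et al. (2022) remove the logarithm at the cost of the exponent $\gamma$. In tabular MDPs, Qiao et al. (2022) obtain the rate $\epsilon^{-2}$ with $O(HSA)$ switches. The lower bounds of Gao et al. (2021), Huang et al. (2022) and Qiao et al. (2023) count the policies needed regardless of the amount of data. They do not constrain $N$ once $K$ exceeds that count.

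If a mixture of policies counts as one deployment, $H$ deployments suffice. Qiao and Wang (2023) achieve this with $\tilde O(d^2H^5/\epsilon^2)$ trajectories for small $\epsilon$ under an explorability assumption. Zhang et al. (2025) obtain polynomial sample complexity without that assumption. The lower bounds of Huang et al. (2022) and Barnea et al. (2026) for mixtures concern $K\ll H$, whereas ours has $K\gg H$. Johnson et al. (2024) prove that $\Omega(\log\log d)$ batches are needed under a weaker realizability assumption.

On the technical side, our hard instance combines the hidden path of Huang et al. (2022) with a phenomenon going back to Kahan (1966): a triangular matrix with a moderate diagonal can be nearly singular. The determinant step in Lemma 4.2 follows the analysis of weak greedy algorithms by DeVore et al. (2013). Indyk et al. (2020) use a related rank bound for nearly triangular matrices.

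Algorithm 1 is a batched form of reward-free optimistic value iteration (Jin et al., 2020; Wang et al., 2020), so the new part is its analysis. Algorithm 2 combines three existing ideas:

- layer-by-layer exploration with discretized off-policy estimates (Huang et al., 2022);
- barycentric spanners (Awerbuch and Kleinberg, 2008; Mhammedi et al., 2023);
- truncation of poorly covered state-action pairs (Qiao et al., 2022; Golowich et al., 2024; Zhang et al., 2025).

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|x\|$ for the Euclidean norm, and $\|x\|_A=\sqrt{x^\top Ax}$. The number $x$ clipped to $[a,b]$ is $[x]_a^b$. Throughout, $\iota=\log(4dHKN/\delta)$, and $c,c_\beta$ are sufficiently large absolute constants.

### 2.1 Episodic Linear MDP Setting

An episode starts from a state $s_1$ with an unknown distribution. At step $h\in[H]$, the agent picks $a_h$ from a finite set $\mathcal A$, earns $r_h(s_h,a_h)\in[0,1]$, and observes $s_{h+1}\sim P_h(\cdot|s_h,a_h)$. The expected total reward of a policy is $J(\pi)$. We write $P_hf(s,a)$ for the mean of $f$ under $P_h(\cdot|s,a)$.

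**Assumption A** (Jin et al., 2020). There is a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|\le1$ such that
$$P_h(\cdot|s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle,\qquad r_h(s,a)=\langle\phi(s,a),\theta_h\rangle .$$
Here $\|\theta_h\|\le\sqrt d$, and $\mu_h$ is an unknown vector of signed measures with $\|\int f\,d\mu_h\|\le\sqrt d$ whenever $|f|\le1$.

The MDP is *stationary* if $\mu_h$ and $\theta_h$ do not depend on $h$. As in Theorem 4.1 of Huang et al. (2022), the reward function is given. Our algorithms use it only after the last deployment.

### 2.2 The Optimal Batch Size

**Definition 2.1.** A $(K,N)$-algorithm adaptively deploys at most $K$ deterministic policies, collects $N$ trajectories with each, and outputs a policy $\hat\pi$. It is $(\epsilon,\delta)$-correct on a class of MDPs if, on each of them, $J(\hat\pi)\ge\sup_\pi J(\pi)-\epsilon$ with probability at least $1-\delta$. Let $N^*_{\rm st}(K)$ be the least $N$ for which such an algorithm exists for stationary linear MDPs with parameters $d,H$.

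In the sense of Huang et al. (2022), an algorithm has *deployment complexity* $K$ if it is correct for all $\epsilon,\delta$ with $N=\mathrm{poly}(d,H,1/\epsilon,\log(1/\delta))$.

Our lower bounds allow randomized algorithms, history-dependent deployed policies and arbitrary output policies. Our algorithms use only deterministic Markov policies.

## 3 Lower Bounds for Deterministic Deployments

The constructions and proofs for this section are in Appendix A. We begin with the main result.

**Theorem 3.1** (Lower bound for stationary dynamics). *Let $k\ge2$ be an integer, and let $d\ge2^{14}k^5$, $H\ge k+2$, $\epsilon\le1/20$ and $\delta\le(6k)^{-4k-4}$. If a $(K,N)$-algorithm is $(\epsilon,\delta)$-correct on stationary linear MDPs and $K\le(1+\frac1{k+1})d$, then*
$$KN>\frac1{800\,\epsilon^2}\Big(\frac{d}{256k^5}\Big)^{k-1}.$$

The instance is a path with $k$ gates, each hidden among about $d/k$ actions. A deterministic policy tests at most one wrong action. With a probability that depends only on $k$, the learner therefore uses almost $d$ deployments before it reaches the end of the path.

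The features it has tried by then form a block-bidiagonal matrix, and inverting this matrix amplifies noise by about $\sqrt d$ per gate. The last state offers about $d/k$ further actions, which lie in the poorly measured directions. The learner must either deploy once more for each of them or collect enough data to overcome the amplification.

Taking $k=\lfloor(d/2^{14})^{1/5}\rfloor$ shows that $K\le d+d^{4/5}$ requires $N\ge\exp(\Omega(d^{1/5}))$, with $H$ and $\log(1/\delta)$ both $\tilde O(d^{1/5})$.

**Non-stationary dynamics.** The construction needs features from different steps to share parameters. Without sharing, we use only the familiar counting argument (Huang et al., 2022; Qiao et al., 2023). We record it with its constant, which Section 4.2 shows to be sharp.

**Proposition 3.2.** *Let $d\ge3$, $H\ge2$ and $\epsilon<1/4$. For every $N$, a $(K,N)$-algorithm that is $(\epsilon,\delta)$-correct on linear MDPs has $K\ge(1-2\delta)(d-2)(H-1)$.*

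## 4 Towards the Optimal Trade-off

### 4.1 Stationary Dynamics

Set $\lambda=16d\iota$ and $\beta=c_\beta dH\sqrt\iota$. Let $\mathcal D_t$ contain all transitions $(s,a,s')$, from all steps, of the first $t-1$ deployments. Let $\Lambda_t=\lambda I+\sum_{\mathcal D_t}\phi\phi^\top$.

For a reward $R$ with values in $[0,1]$, the routine $\mathrm{Plan}_t(R)$ starts from $V_{H+1}=0$ and computes, for $h=H,\dots,1$,
$$w_h=\Lambda_t^{-1}\sum_{\mathcal D_t}\phi(s,a)V_{h+1}(s'),\qquad Q_h=\big[R+\phi^\top w_h+\beta\|\phi\|_{\Lambda_t^{-1}}\big]_0^H,\qquad V_h=\max_aQ_h(\cdot,a).$$
It returns the greedy policy.

> **Algorithm 1: Batched exploration for stationary linear MDPs**
> 1. For $t=1,\dots,K$, deploy $\pi_t=\mathrm{Plan}_t\big(\sqrt\lambda\,\|\phi\|_{\Lambda_t^{-1}}\big)$.
> 2. Return $\mathrm{Plan}_{K+1}(r)$.

**Theorem 4.1** (Upper bound for stationary dynamics). *Let $K\ge d$ and $\epsilon,\delta\in(0,1)$. Algorithm 1 is $(\epsilon,\delta)$-correct on stationary linear MDPs whenever*
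$$N\ge\frac{c\,d^4H^6K^2\iota}{\epsilon^2}\,\big(c\,dH^2\iota^2\big)^{\frac d{K+1-d}}.$$

The usual potential argument compares $\det\Lambda_{K+1}$ with $\det\Lambda_1$. That ratio can be of order $N^d$, which is how $\epsilon$ acquires the exponent $\gamma$. The next lemma, proved in Appendix B, also uses the fact that every deployment is nearly greedy. The range of scales then enters only through its logarithm.

**Lemma 4.2** (Scale-free batched potential lemma). *Let $n>d$, and let $0\prec\Lambda_1\preceq\dots\preceq\Lambda_n$ be $d\times d$ matrices. Let $\nu_1,\dots,\nu_n$ be finite measures on the unit ball. Suppose that $\rho_1\ge\dots\ge\rho_n>0$, $\alpha\ge1$ and $D>0$ satisfy:*

1. *$\int\|x\|_{\Lambda_j^{-1}}\,d\nu_t\le\rho_j$ for all $j,t$;*
2. *$\int\|x\|_{\Lambda_t^{-1}}\,d\nu_t\ge\rho_t/\alpha$ for all $t$;*
3. *$\int\|x\|_{\Lambda_{t+1}^{-1}}\,d\nu_t\le D$ for all $t<n$.*

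*Then, with $L=1+\lfloor\log_2(\rho_1/\rho_n)\rfloor$,*
$$\rho_n\le4\alpha Dn\,(8\alpha L)^{d/(n-d)}.$$

Together, Theorems 3.1 and 4.1 determine the exponent of $d$ up to an additive constant.

**Corollary 4.3** (Optimal exponent). *Fix $c_K\in(1,4/3]$ and let $\gamma=c_K/(c_K-1)$. There are $d_0$ and $\delta_0>0$, depending only on $c_K$, such that for $d\ge d_0$, $\delta\le\delta_0$, $H\ge\gamma$ and $\epsilon\le1/20$,*
$$\Omega\Big(\frac{d^{\gamma-5}}{\epsilon^2}\Big)\le N^*_{\rm st}(\lfloor c_Kd\rfloor)\le\tilde O\Big(\frac{d^{\gamma+5}H^{2\gamma+4}}{\epsilon^2}\Big).$$
*The hidden constants and powers of logarithms depend only on $c_K$.*

*Proof.* Apply Theorem 3.1 with $k=\lfloor\gamma\rfloor-2$. Then $c_K\le1+\frac1{k+1}$, so $N=\Omega(d^{k-2}/\epsilon^2)$, and $k-2>\gamma-5$. In Theorem 4.1, use $K\le2d$ and $d/(K+1-d)\le\gamma-1$. ∎

Every fixed $c_K>1$ is thus attainable with a polynomial batch size, but no single polynomial works for all of them.

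### 4.2 Non-Stationary Dynamics

With separate parameters for each layer, the learner can estimate which features are reachable at layer $h$ before it spends any deployment there. It can then choose a well-conditioned basis directly.

Two difficulties remain. First, estimation errors must not multiply from layer to layer. We prevent this by clipping features in the coordinates of the current basis and discarding trajectories that are clipped. Second, we want to use only $d-1$ deployments per layer. All features satisfy $\langle\phi,\mu_h(\mathcal S)\rangle=1$, and this lets one arbitrary deployment replace a basis vector in every layer.

In this subsection and in Appendix C, set
$$\beta=c_\beta d\sqrt\iota,\qquad\xi=\frac{18\beta d^2H}{\sqrt N},\qquad B=\frac1{12d^3\xi}.$$
For an invertible matrix $W$, define the clipped coordinates and test functions
$$\psi^W=\min\Big\{1,\frac B{\|W^{-1}\phi\|_1}\Big\}W^{-1}\phi,\qquad f^W_{il}=\frac{\mathrm{sgn}(\psi^W_i)\,\psi^W_l}B\in[-1,1].$$
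The map $\mathrm{round}$ sends each coordinate to the nearest point of $\Gamma=N^{-3}\mathbb Z\cap[-N^2,N^2]$.

Once layer $j$ is explored, it has a dataset $\mathcal D_j$, a matrix $\Lambda_j=I+\sum_{\mathcal D_j}\phi\phi^\top$, and a set $\mathcal T_j$ of trusted state-action pairs. Define the truncated expectation
$$\bar{\mathbb E}_{\pi,h}f=\mathbb E_\pi\Big[f(s_h,a_h)\prod_{j<h}\mathbf 1_{\mathcal T_j}(s_j,a_j)\Big].$$

Two subroutines take functions $f=(f_1,\dots,f_h)$ with $\sum_j\|f_j\|_\infty\le1$. A single function as input stands for $f_h$, with the others zero. Both set $Q_h=f_h$ and compute, for $j=h-1,\dots,1$,
$$w_j=\mathrm{round}\Big(\Lambda_j^{-1}\sum_{\mathcal D_j}\phi(s,a)V_{j+1}(s')\Big),\qquad Q_j=\big[f_j+\mathbf 1_{\mathcal T_j}\phi^\top w_j\big]_{-1}^1 .$$

- $\mathrm{Opt}_h(f)$ uses $V_j=\max_aQ_j(\cdot,a)$. It returns the greedy policy, with ties broken in a fixed order and a fixed action after step $h$.
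- $\mathrm{Eval}_h(\pi,f)$ uses $V_j=Q_j(\cdot,\pi_j(\cdot))$. It returns the average of $V_1$ over the initial states of the first deployment.

> **Algorithm 2: Layer-by-layer exploration with a clipped spanner**
> 1. Deploy any deterministic policy. Let $\bar\phi_h$ be the average of its $N$ features at step $h$.
> 2. For $h=1,\dots,H-1$:
>    - (a) Set $W=I/N$. Let $Z$ be the list of its columns, which carry no label.
>    - (b) For each $i\in[d]$, compute $\pi=\mathrm{Opt}_h(f^W_{ii})$ and $\hat y=\big(B\cdot\mathrm{Eval}_h(\pi,f^W_{il})\big)_{l\in[d]}$. Add $\mathrm{round}(W\hat y)$ to $Z$ with label $\pi$.
>    - (c) While $|(W^{-1}z)_i|>2$ for some $z\in Z$ and $i$, replace column $i$ of $W$ by $z$. If $W$ has changed, go back to (b).
>    - (d) Let $i_0=\arg\max_i|(W^{-1}\bar\phi_h)_i|$. Deploy the label of every labeled column $i\ne i_0$.
>    - (e) Set $\mathcal T_h=\{(s,a):\|W^{-1}\phi(s,a)\|_1\le B\}$. Let $\mathcal D_h$ hold the step-$h$ transitions of these deployments and of the first one.
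> 3. Return $\mathrm{Opt}_H(r_1/H,\dots,r_H/H)$.

**Theorem 4.4** (Upper bound for non-stationary dynamics). *Let $\epsilon,\delta\in(0,1)$. Algorithm 2 makes at most $K=(d-1)(H-1)+1$ deployments and runs in time $\mathrm{poly}(d,H,N,|\mathcal A|)$. It is $(\epsilon,\delta)$-correct on linear MDPs whenever $N\ge c\,d^{14}H^6\iota/\epsilon^2$.*

With Proposition 3.2, this places the optimal deployment complexity for deterministic policies between $(d-2)(H-1)$ and $(d-1)(H-1)+1$.

**Proof sketch.** We prove the following condition for each layer in turn. Its right-hand sides do not depend on $h$.

**Condition 4.5** (Induction condition for layer $h$). For every policy $\pi$,
$$\bar{\mathbb E}_{\pi,h}[1-\mathbf 1_{\mathcal T_h}]\le\frac{3d}B,\qquad\bar{\mathbb E}_{\pi,h}\big[\mathbf 1_{\mathcal T_h}\|\phi\|_{\Lambda_h^{-1}}\big]\le\frac{18d^2}{\sqrt N}.$$

If the condition holds for the earlier layers, both subroutines have error $O(\xi)$. The stopping rule then bounds the mean of $\|\psi^W\|_1$ by $3d$, which gives the first inequality. The deployments make every column of $W$ small in the norm $\|\cdot\|_{\Lambda_h^{-1}}$, which gives the second. Appendix C has the full proof.

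## 5 Conclusion and Future Work

The exponent $c_K/(c_K-1)$ is never needed on $1/\epsilon$, and for non-stationary linear MDPs it is not needed at all. For stationary linear MDPs it is the correct exponent of $d$, up to an additive constant. Two directions remain open.

**Finer stationary bounds.** Theorem 3.1 uses a failure probability that decreases as $c_K\to1$. This suffices for deployment complexity, which must hold for every $\delta$, but the exponent could be smaller at, say, $\delta=1/10$. We also do not determine the exponent of $H$. At $K=d$, our bounds on the coefficient of $\epsilon^{-2}$ range from $\exp(\Omega(d^{1/5}))$ to $\exp(\tilde O(d))$.

**Sample efficiency at the threshold.** The factor $d^{14}$ in Theorem 4.4 is not optimized, and it exceeds the power of $d$ in the bound of Huang et al. (2022). We do not know whether the minimax sample complexity is attainable with $dH$ deterministic deployments.

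## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.
- I. Barnea, O. Levy, Y. Mansour. The horizon threshold in cooperative multi-agent reward-free exploration. arXiv:2602.01453, 2026.
- R. DeVore, G. Petrova, P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.*, 2013.
- M. Gao, T. Xie, S. S. Du, L. F. Yang. A provably efficient algorithm for linear Markov decision process with low switching cost. arXiv:2101.00494, 2021.
- N. Golowich, A. Moitra, D. Rohatgi. Exploring and learning in sparse linear MDPs without computationally intractable oracles. STOC, 2024.
- J. Huang, J. Chen, L. Zhao, T. Qin, N. Jiang, T.-Y. Liu. Towards deployment-efficient reinforcement learning: Lower bound and optimality. ICLR, 2022.
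- P. Indyk, S. Mahabadi, S. Oveis Gharan, A. Rezaei. Composable core-sets for determinant maximization problems via spectral spanners. SODA, 2020.
- C. Jin, Z. Yang, Z. Wang, M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.
- E. Johnson, C. Pike-Burke, P. Rebeschini. Sample-efficiency in multi-batch reinforcement learning: The need for dimension-dependent adaptivity. ICLR, 2024.
- W. Kahan. Numerical linear algebra. *Canad. Math. Bull.*, 1966.
- Z. Mhammedi, A. Block, D. J. Foster, A. Rakhlin. Efficient model-free exploration in low-rank MDPs. NeurIPS, 2023.
- D. Qiao, Y.-X. Wang. Near-optimal deployment efficiency in reward-free reinforcement learning with linear function approximation. ICLR, 2023.
- D. Qiao, M. Yin, M. Min, Y.-X. Wang. Sample-efficient reinforcement learning with loglog(T) switching cost. ICML, 2022.
- D. Qiao, M. Yin, Y.-X. Wang. Logarithmic switching cost in reinforcement learning beyond linear MDPs. arXiv:2302.12456, 2023.
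- J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- R. Wang, S. S. Du, L. F. Yang, R. Salakhutdinov. On reward-free reinforcement learning with linear function approximation. NeurIPS, 2020.
- T. Wang, D. Zhou, Q. Gu. Provably efficient reinforcement learning with linear function approximation under adaptivity constraints. NeurIPS, 2021.
- Z. Zhang, Y. Chen, J. D. Lee, S. S. Du, L. F. Yang, R. Wang. Deployment efficient reward-free exploration with linear function approximation. NeurIPS, 2025.

## A Proofs of the Lower Bounds

### A.1 A Hard Stationary Instance

**Parameters.** Let $n$ be the largest number of the form $2^q-1$ with $n\le d/(8k^3)$. Put
$$b=\Big\lfloor\frac{d-3}{kn}\Big\rfloor,\quad m=bn,\quad p=\frac1{2k},\quad\tau=10\epsilon,\quad\kappa=\frac{4k}{\sqrt{n+1}}.$$
Since $n+1>d/(16k^3)\ge2^{10}k^2$, we have
$$k+1\le b\le17k^2,\qquad\kappa^2\le256k^5/d\le1/64,\qquad\tau\le1/2.$$
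Moreover, $m>(d-3)/k-n$ and $3(k+1)^2\le8k^2$ give
$$k(m-n)+(b-k-1)n\ \ge\ d+\frac dk-3(k+1)n\ \ge\ d+\frac d{k+1}\ \ge\ K.\tag{1}$$

Let $C\in\{0,1\}^{n\times n}$ be the matrix of inner products modulo 2 between the nonzero vectors of $\mathbb F_2^q$. Each row has $(n+1)/2$ ones, and two distinct rows share $(n+1)/4$ ones. Therefore
$$CC^\top=\tfrac{n+1}4(I+\mathbf 1\mathbf 1^\top),\qquad\|C^{-1}\|\le2/\sqrt{n+1}.$$

**States and features.** The $m$ actions are the pairs $a=(\ell,i)\in[b]\times[n]$, and $\ell(a)=\ell$ is the *block* of $a$. The states are the action sequences $u$ of length at most $k$, together with $\mathsf{win}$ and $\mathsf{end}$. Every episode starts at the empty sequence. The reward is 1 at $\mathsf{win}$ and 0 elsewhere. Both $\mathsf{win}$ and $\mathsf{end}$ lead to $\mathsf{end}$.

Let $e_{j,a}$, for $j\in[k]$ and $a\in\mathcal A$, be the standard basis of $\mathbb R^{km}$. For $u$ of length $j-1<k$ and $a=(\ell,i)$, define
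$$x(u,a)=(1-p)\,e_{j,a}+p\,\mathbf 1\{j\ge2,\ \ell\ne\ell(u_{j-1})\}\sum_{i'=1}^nC_{ii'}\,e_{j-1,(\ell,i')}.$$
For $u$ of length $k$, define $x(u,a)=\mathbf 1\{\ell(a)\ne\ell(u_k)\}\,e_{k,a}$. In all cases $x(u,a)$ is nonnegative, is supported on coordinates of block $\ell(a)$, and has $\|x(u,a)\|^2\le n$.

All instances share the following feature map, padded with zeros to dimension $d$:
$$\phi(u,a)=\Big(\tfrac1{\sqrt2},0,0,\tfrac{x(u,a)}{\sqrt{2n}}\Big),\qquad\phi(\mathsf{win},a)=(0,1,0,\mathbf 0),\qquad\phi(\mathsf{end},a)=(0,0,1,\mathbf 0).$$

**Transitions.** Write $\delta_s$ for the point mass at $s$, and let $\nu=\frac12(\delta_{\mathsf{win}}+\delta_{\mathsf{end}})$. For a sequence of *gates* $g\in\mathcal A^k$ and a vector $w\in\mathbb R^{km}$, define
$$P(\cdot|u,a)=\nu+\sum_{j=1}^kx_{j,g_j}(u,a)\,(\delta_{g_{\le j}}-\nu)+\langle w,x(u,a)\rangle\,(\delta_{\mathsf{win}}-\delta_{\mathsf{end}}).\tag{2}$$
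We call $\langle w,x(u,a)\rangle$ the *bias* of $(u,a)$. The null instance $M_g$ has $w=0$.

An action $a^*=(\ell^*,i^*)$ is *admissible* for $g$ if block $\ell^*$ contains none of $g_1,\dots,g_k$. There are at least $(b-k)n$ admissible actions. For each of them, the instance $M_{g,a^*}$ has $w$ supported on block $\ell^*$. Its restrictions $w_j=(w_{j,(\ell^*,i)})_{i\in[n]}$ are
$$w_k=\tau e_{i^*},\qquad w_{j-1}=-\frac{1-p}p\,C^{-1}w_j\quad(j=k,\dots,2).\tag{3}$$
Since $(1-p)/p<2k$, we have $\|w_j\|\le\tau\kappa^{k-j}$.

**Lemma A.1.** *All these instances are stationary and satisfy Assumption A. They behave as follows.*

1. *At the state $g_{<j}$, $j\in[k]$, the action $g_j$ has zero bias and leads to $g_{\le j}$ with probability $1-p$. Every other transition from a prefix of $g$, including $g$ itself, goes to $\mathsf{win}$ or $\mathsf{end}$.*
2. *In $M_{g,a^*}$, the bias is at most $\tau\kappa^{k-1}$ in absolute value at the initial state. It is zero at $g_{<j}$ for $2\le j\le k$, and it equals $\tau\mathbf 1\{a=a^*\}$ at $(g,a)$.*

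*Proof.* We first check that (2) is a probability distribution at every state, reachable or not. The coefficients $x_{j,g_j}(u,a)$ are nonnegative and sum to at most 1. This settles every pair with zero bias.

The bias can be nonzero only if $a=(\ell^*,i)$. In that case all the coefficients $x_{j,g_j}(u,a)$ vanish, by admissibility. If the sum involving $C$ is present in $x(u,a)$, the bias is $((1-p)w_j+pCw_{j-1})_i=0$ by (3). Otherwise it is at most $\max_j\|w_j\|\le1/2$ in absolute value. So (2) is a distribution. At $g_{<j}$ with $2\le j\le k$ the sum is present, because $\ell^*\ne\ell(g_{j-1})$. Claim 2 now follows from the bound on $w_1$ and the definition of $w_k$.

At a state ending in $g_{j-1}$, the indicator in the definition of $x$ ensures that $x_{j-1,g_{j-1}}=0$. The only gate coordinate that can be nonzero at $(g_{<j},a)$ is therefore $x_{j,g_j}=(1-p)\mathbf 1\{a=g_j\}$. At $(g,a)$ there is none. This proves claim 1.

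Finally, $\|\phi\|\le1$, and the reward is the second coordinate of $\phi$. The first three components of $\mu$ are $\sqrt2\,\nu$, $\delta_{\mathsf{end}}$ and $\delta_{\mathsf{end}}$. Component $(j,a)$ is
$$\sqrt{2n}\,\big[\mathbf 1\{a=g_j\}(\delta_{g_{\le j}}-\nu)+w_{j,a}(\delta_{\mathsf{win}}-\delta_{\mathsf{end}})\big].$$
Their squared total variation norms sum to at most $4+8n(k+\|w\|^2)\le4+8n(k+1)\le d$. ∎

### A.2 The Cost of Finding the Gates

A deterministic policy has a *route* $y\in\mathcal A^{k+1}$, where $y_j$ is the action it takes after visiting $\emptyset,y_{\le1},\dots,y_{<j}$. The route does not depend on the instance.

**Lemma A.2.** *Let $F_g$ be the event that at most $(b-k-1)n$ deployed policies have a route beginning with $g$. For some $g$, the event $F_g$ has probability at least $b^{-k}$ under $M_g$.*

*Proof.* Draw $g$ uniformly. For each trajectory, independently draw $k$ Bernoulli$(1-p)$ variables, which decide whether each gate opens when played. Also draw a fair coin, which decides between $\mathsf{win}$ and $\mathsf{end}$. Fix these variables and the internal randomness of the algorithm. By Lemma A.1, the data of a deployment then depend on $g$ only through the length of the common prefix of $g$ and the route.

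Say that a deployment *stops at $j$* if its route first differs from $g$ in position $j$. Given $g_{<j}$, consider the fictitious run in which every route beginning with $g_{<j}$ is treated as stopping at $j$. Let $Y_j$ be the set of the first $m-n$ distinct values of $y_j$ among these routes, or all of them if there are fewer. The set $Y_j$ depends only on $g_{<j}$. Hence
$$\Pr(g_j\notin Y_j\text{ for all }j\in[k])\ge(n/m)^k=b^{-k}.$$

Assume this event. If no route begins with $g$, then $F_g$ holds. Otherwise, fix $j$. The real run agrees with the $j$-th fictitious run up to and including the choice of the first route that begins with $g_{\le j}$. Since $g_j\notin Y_j$, at least $m-n$ earlier deployments stopped at $j$.

This holds for every $j$, so at most $K-k(m-n)$ routes begin with $g$. By (1), $F_g$ holds. Averaging over the fixed randomness and choosing the best $g$ completes the proof. ∎

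### A.3 Proof of Theorem 3.1

Suppose the conclusion fails. Then $8KN\tau^2\kappa^{2(k-1)}\le1$. Fix $g$ from Lemma A.2, and let $\mathbb P_0$ be the law of the whole run under $M_g$.

**Step 1: What the output must do.** Let $q_\pi(a)$ be the probability that $\pi$ reaches the state $g$ and plays $a$ there. By Lemma A.1, it is the same in $M_g$ and in every $M_{g,a^*}$. Moreover $\sum_aq_\pi(a)\le q^*:=(1-p)^k$, and $q^*\ge1/2$.

An episode moves to $\mathsf{win}$ or $\mathsf{end}$ by step $k+2\le H$. In $M_{g,a^*}$ we therefore have
$$J(\pi)\le\tfrac12+\tau\kappa^{k-1}+\tau q_\pi(a^*),$$
while a policy with route $(g,a^*)$ has value $\frac12+\tau q^*$. If $q_\pi(a^*)\le q^*/2$, then $\pi$ loses at least $\tau(\frac14-\frac18)>\epsilon$.

**Step 2: An overlooked action.** Let $E_a$ be the event that no deployed route equals $(g,a)$ and that $q_{\hat\pi}(a)\le q^*/2$. On $F_g$, at least $n$ admissible actions meet the first requirement, and at most one action violates the second. Summing over admissible actions gives
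$$\sum_a\mathbb P_0(E_a)\ge(n-1)\,b^{-k}.$$
There are at most $bn$ terms, so some admissible $a^*$ has $\mathbb P_0(E_{a^*})\ge\frac12b^{-k-1}$.

**Step 3: Change of measure.** Let $M'$ be $M_{g,a^*}$ with the bias at $(g,a^*)$ set to zero. This auxiliary MDP need not be linear. Let $\mathbb P'$ be the law of the run under $M'$. On $E_{a^*}$ the pair $(g,a^*)$ is never played, so this event has the same probability under $M'$ and $M_{g,a^*}$.

On reachable states, $M'$ and $M_g$ differ only in the first transition of each trajectory. There a fair coin is replaced by one with bias $\Delta$, where $|\Delta|\le\tau\kappa^{k-1}\le1/16$. Let $\mathcal L=d\mathbb P_0/d\mathbb P'$. Given the past, each such transition multiplies $\mathcal L$ by a factor whose $\mathbb P_0$-mean is
$$\frac{1/4}{1/2+\Delta}+\frac{1/4}{1/2-\Delta}=\frac1{1-4\Delta^2}\le e^{8\Delta^2}.$$
There are at most $KN$ trajectories, so $\mathbb E'[\mathcal L^2]=\mathbb E_0[\mathcal L]\le e$. By Cauchy–Schwarz,
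$$\mathbb P'(E_{a^*})\ge\frac{\mathbb P_0(E_{a^*})^2}e\ge\frac{(17k^2)^{-2k-2}}{4e}>(6k)^{-4k-4}\ge\delta .$$
By Step 1, the algorithm fails on $M_{g,a^*}$ with probability greater than $\delta$, a contradiction. ∎

### A.4 Proof of Proposition 3.2

Use an initial state $\mathsf{live}$, an absorbing state $\mathsf{end}$, and the actions $0,\dots,d-2$. Give one standard basis vector as feature to each action at $\mathsf{live}$, and the last one to $\mathsf{end}$.

In the null instance, at $\mathsf{live}$ and for $h<H$, action 0 pays nothing and stays. Every other action pays $1/2$ and leads to $\mathsf{end}$. At step $H$, the state $\mathsf{live}$ pays 1. The state $\mathsf{end}$ never pays. For each of the $(d-2)(H-1)$ pairs $(h,a)$ with $h<H$ and $a\ne0$, an alternative instance differs only in that this pair stays at $\mathsf{live}$. All these instances satisfy Assumption A.

Let $q$ be the probability that $\hat\pi$ plays action 0 at all steps $h<H$, which is determined by $\hat\pi$ alone. In the null instance $\hat\pi$ loses $(1-q)/2$, and in any alternative it loses at least $q/2$. Success thus requires $q>1/2$ in the null instance and $q<1/2$ in an alternative.

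In the null instance, each deployment tries at most one of the pairs. So some pair is tried with probability at most $K/((d-2)(H-1))$. The runs on the null instance and on the corresponding alternative agree until that pair is tried. Hence $1-\delta\le\delta+K/((d-2)(H-1))$. ∎

## B Analysis for Stationary Dynamics

### B.1 Auxiliary Lemmas

The first lemma is standard (compare Jin et al., 2020, Lemma D.4).

**Lemma B.1** (Regression). *Let $\mathcal F$ be a fixed class of functions $\mathcal S\to[-M,M]$ with an $(M/T)$-net of size $\mathcal N$ in the supremum norm. Collect at most $T$ transitions $(s_i,a_i,s_i')$ adaptively from a kernel $P$ as in Assumption A. For $\lambda\ge1$, write $\phi_i=\phi(s_i,a_i)$, $\Lambda=\lambda I+\sum_{i\le t}\phi_i\phi_i^\top$ and $w_f=\Lambda^{-1}\sum_{i\le t}\phi_if(s_i')$. With probability at least $1-\delta'$, for all $t$, all $f\in\mathcal F$ and all $(s,a)$,*
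$$|\phi^\top w_f-Pf|\le M\Big(\sqrt{\lambda d}+\sqrt{d\log(1+T)+2\log(\mathcal N/\delta')}+2\Big)\|\phi\|_{\Lambda^{-1}} .$$

*Proof.* Let $\eta_i=f(s_i')-Pf(s_i,a_i)$. Then
$$w_f-\int f\,d\mu=\Lambda^{-1}\Big(\sum_i\phi_i\eta_i-\lambda\int f\,d\mu\Big),\qquad\Big\|\lambda\int f\,d\mu\Big\|_{\Lambda^{-1}}\le M\sqrt{\lambda d}.$$
For predictable $\phi_i$ and conditionally $M$-sub-Gaussian $\eta_i$, Theorem 1 of Abbasi-Yadkori et al. (2011) gives, with probability at least $1-\delta''$ and for all $t$,
$$\Big\|\sum_i\phi_i\eta_i\Big\|^2_{\Lambda^{-1}}\le M^2\big(\log\det(\Lambda/\lambda)+2\log(1/\delta'')\big).$$
Apply this to every element of the net with $\delta''=\delta'/\mathcal N$. Passing from the net to $f$ changes the norm by at most $2M$. ∎

**Lemma B.2** (Covariance). *Let $x_1,\dots,x_N$ be i.i.d. in the unit ball with $\Sigma=\mathbb E[x_1x_1^\top]$, and let $N\ge\lambda>0$. With probability at least $1-de^{-\lambda/16}$, we have $\lambda I+\sum_ix_ix_i^\top\succeq\frac N2\Sigma$.*

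*Proof.* Let $A=\lambda I+N\Sigma$ and $X_i=A^{-1/2}(x_ix_i^\top+\lambda I/N)A^{-1/2}$. For independent $X_i\succeq0$ with $\sum_i\mathbb EX_i=I$ and $\|X_i\|\le R$, the matrix Chernoff bound (Tropp, 2012) gives $\Pr(\lambda_{\min}(\sum_iX_i)\le\frac12)\le de^{-1/(8R)}$. Here we may take $R=2/\lambda$. ∎

### B.2 Proof of Lemma 4.2

Let $\eta=2\alpha D/\rho_n$. If $n\eta\ge1$ the claim is immediate, so assume $n\eta<1$. Set $\Lambda_{n+1}^{-1}:=0$, so that hypothesis 3 also holds for $t=n$.

Split $[n]$ into at most $L$ intervals according to the value of $\lfloor\log_2(\rho_1/\rho_t)\rfloor$. Let $\mathcal J$ be the set of their first elements. If $i$ lies in the interval starting at $j$, then $\rho_i\ge\rho_j/2$. Define the norm
$$\|x\|_*=\sum_{j\in\mathcal J}\|x\|_{\Lambda_j^{-1}}/\rho_j .$$

**Step 1: One vector per deployment.** By the three hypotheses, the function
$$x\mapsto\frac{2\alpha}{\rho_t}\|x\|_{\Lambda_t^{-1}}-\frac{\|x\|_*}L-\frac{\|x\|_{\Lambda_{t+1}^{-1}}}D$$
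has a nonnegative $\nu_t$-integral. By hypothesis 2, $\nu_t$ is not concentrated at the origin. So the function is nonnegative at some $x\ne0$. Rescaling this point gives a vector $z_t$ with
$$\|z_t\|_{\Lambda_t^{-1}}=\rho_t,\qquad\|z_t\|_*\le2\alpha L,\qquad\|z_t\|_{\Lambda_{t+1}^{-1}}\le2\alpha D=\eta\rho_n.\tag{4}$$

**Step 2: A nearly triangular matrix.** Define $G\in\mathbb R^{n\times n}$ by $G_{it}=z_i^\top\Lambda_i^{-1}z_t/\rho_i^2$. It has rank at most $d$ and unit diagonal. For $i>t$, (4) gives
$$|G_{it}|\le\|z_t\|_{\Lambda_i^{-1}}/\rho_i\le\eta .$$

To bound its columns, let $\Delta_i=\Lambda_i^{-1}-\Lambda_{i+1}^{-1}\succeq0$. Split $\Lambda_i^{-1}=\Delta_i+\Lambda_{i+1}^{-1}$ and apply Cauchy–Schwarz to each part. By (4),
$$|G_{it}|\le\big(\|z_t\|_{\Delta_i}+\eta\|z_t\|_{\Lambda_i^{-1}}\big)/\rho_i .$$
Over the interval starting at $j$, the matrices $\Delta_i$ telescope to at most $\Lambda_j^{-1}$. The sum of $G_{it}^2$ over that interval is therefore at most
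$$8(1+n\eta^2)\|z_t\|^2_{\Lambda_j^{-1}}/\rho_j^2\le16\|z_t\|^2_{\Lambda_j^{-1}}/\rho_j^2 .$$
Summing over the intervals gives $\sum_iG_{it}^2\le16\|z_t\|_*^2\le(8\alpha L)^2$.

**Step 3: Its determinant.** Let $U$ be the upper triangular part of $G$, including the diagonal. Then $\det U=1$, $\|U\|_F^2\le n(8\alpha L)^2$ and $\|U-G\|\le n\eta$. Since $G$ has rank at most $d$, the smallest $n-d$ singular values of $U$ are at most $n\eta$. Applying the AM–GM inequality to the squares of the other $d$ gives
$$1\le(n/d)^{d/2}(8\alpha L)^d(n\eta)^{n-d}\le(8\alpha L)^d(2n\eta)^{n-d},$$
where we used $(n/d)^d\le e^{n-d}$. Substituting $\eta=2\alpha D/\rho_n$ proves the lemma. ∎

### B.3 Proof of Theorem 4.1

Define $\pi_{K+1}$ by the same rule as $\pi_1,\dots,\pi_K$, although it is not deployed. Let
$$U_t(\pi)=\mathbb E_\pi\sum_{h=1}^H\|\phi(s_h,a_h)\|_{\Lambda_t^{-1}},\qquad\rho_t=\sup_\pi U_t(\pi),$$
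where the expectation is over a fresh trajectory. The sequence $\rho_t$ is nonincreasing.

**Step 1: Optimism.** Let $T=KNH$. Every value function computed by $\mathrm{Plan}$ has the form
$$\max_a\big[R+\phi^\top w+\sqrt{\phi^\top A\phi}\big]_0^H,\qquad R\in\{0,r\},\quad\|w\|\le HT,\quad0\preceq A\preceq4\beta^2I .$$
Changing $(w,A)$ to $(w',A')$ moves such a function by at most $\|w-w'\|+\|A-A'\|_F^{1/2}$. The class therefore has an $(H/T)$-net with $\log\mathcal N=O(d^2(\iota+\log c_\beta))$. By Lemma B.1, for large $c_\beta$ and with probability at least $1-\delta/2$, every regression satisfies
$$|\phi^\top w_h-PV_{h+1}|\le\beta\|\phi\|_{\Lambda_t^{-1}} .$$

Backward induction then gives $Q_h^*\le Q_h\le R+PV_{h+1}+2\beta\|\phi\|_{\Lambda_t^{-1}}$, where $Q^*$ is optimal for the input reward $R$. So the policy $\pi=\mathrm{Plan}_t(R)$ loses at most $2\beta U_t(\pi)$ for that reward. In particular, the output loses at most $2\beta\rho_{K+1}$. For the exploration rewards, the same bound reads
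$$\rho_t\le\alpha\,U_t(\pi_t),\qquad\alpha=1+2\beta/\sqrt\lambda=O(H\sqrt d).$$

**Step 2: A deployed policy becomes covered.** Let $\Sigma_{t,h}$ be the second moment of $\phi(s_h,a_h)$ under $\pi_t$. Apply Lemma B.2 conditionally on the earlier deployments. With probability at least $1-\delta/2$, we have $\Lambda_{t+1}\succeq\frac N2\Sigma_{t,h}$ for all $t\le K$ and all $h$. Hence
$$U_{t+1}(\pi_t)\le\sum_h\sqrt{\mathrm{tr}(\Lambda_{t+1}^{-1}\Sigma_{t,h})}\le D:=H\sqrt{2d/N}.$$

**Step 3: Conclusion.** Apply Lemma 4.2 with $n=K+1$, taking $\nu_t$ to be the sum over $h$ of the laws of $\phi(s_h,a_h)$ under $\pi_t$. If $\rho_{K+1}>D$, then $\rho_1/\rho_{K+1}\le H/D\le\sqrt N$, so $L\le\iota$. Whether or not $\rho_{K+1}>D$, we obtain
$$2\beta\rho_{K+1}\le8\alpha\beta D(K+1)(8\alpha\iota)^{\frac d{K+1-d}}=O\Big(d^2H^3K\sqrt{\iota/N}\Big)\cdot\big(O(H\sqrt d\,\iota)\big)^{\frac d{K+1-d}} .$$
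The assumption on $N$ makes this at most $\epsilon$. ∎

## C Analysis for Non-Stationary Dynamics

This appendix proves Theorem 4.4. The number of deployments is clear from the algorithm. Each replacement in step (c) more than doubles $|\det W|$, which starts at $N^{-d}$. All entries of $W$ lie in $\Gamma$, so there are $O(d\log(dN))$ replacements per layer. This gives the running time.

### C.1 Concentration Bounds

Every function $V_j$ computed by a subroutine is determined by:

- the step $j$ and the type of call;
- at most two indices in $[d]$;
- one matrix with entries in $\Gamma$;
- at most two vectors with entries in $\Gamma$, one defining $Q_j$ and one defining the policy being evaluated.

These functions therefore lie in a fixed finite class $\mathcal F$ with $\log|\mathcal F|=O(d^2\iota)$.

An unrounded regression vector has norm at most $dN\le N^2$. Rounding therefore changes it by at most $\sqrt{d(1+dN)}\,N^{-3}\le1$ in the norm $\|\cdot\|_{\Lambda_j}$. Apply Lemma B.1 to each layer with $M=\lambda=1$, and Hoeffding's inequality to the initial states. With probability at least $1-\delta/2$, the following two events hold.

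- **(E1)** In every call, $|\phi^\top w_j-P_jV_{j+1}|\le\beta\|\phi\|_{\Lambda_j^{-1}}$.
- **(E2)** The average of each $V\in\mathcal F$ over the initial states of the first deployment is within $\beta/\sqrt N$ of $\mathbb EV(s_1)$.

Now consider a vector $\hat z$ added in step (b) at layer $h$, with index $i$ and label $\pi$, at a time when the current matrix was $W'$. Write $\phi_h=\phi(s_h,a_h)$ and define
$$\chi=\mathrm{sgn}\big((W'^{-1}\phi_h)_i\big)\min\Big\{1,\frac B{\|W'^{-1}\phi_h\|_1}\Big\}\prod_{j<h}\mathbf 1_{\mathcal T_j}(s_j,a_j),\qquad z=\mathbb E_\pi[\chi\phi_h].$$
Then $|\chi|\le1$ and $(W'^{-1}z)_l=B\,\bar{\mathbb E}_{\pi,h}f^{W'}_{il}$. So $z$ is the vector that $\hat z$ estimates.

If the label of $\hat z$ is deployed, let $\tilde z$ be the average of $\chi\phi_h$ over the $N$ new trajectories. The function $\chi$ is fixed before they are drawn, and the coordinates of $W'^{-1}\chi\phi_h$ lie in $[-B,B]$. By Hoeffding's inequality, the following fails with probability at most $2d^2He^{-N\xi^2/2}\le\delta/2$.

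- **(E3)** For every deployed column, $\|W'^{-1}(\tilde z-z)\|_\infty\le B\xi$.

We assume (E1)–(E3) from now on.

### C.2 Accuracy of the Subroutines

Let $\bar J_\pi(f)=\sum_{j\le h}\bar{\mathbb E}_{\pi,j}f_j$.

**Lemma C.1.** *Suppose Condition 4.5 holds for all layers below $h$. Then every call $\mathrm{Eval}_h(\pi,f)$ made by the algorithm is within $\xi$ of $\bar J_\pi(f)$. Every call $\mathrm{Opt}_h(f)$ returns a policy whose value $\bar J$ is within $2\xi$ of $\sup_\pi\bar J_\pi(f)$.*

*Proof.* The quantity $\bar J_\pi(f)$ is the value of $\pi$ in the MDP that stops after the first untrusted pair. So it suffices to consider deterministic Markov policies. Their value functions in that MDP satisfy $\bar Q^\pi_j=f_j+\mathbf 1_{\mathcal T_j}P_j\bar V^\pi_{j+1}\in[-1,1]$. Clipping to $[-1,1]$ cannot increase the error in either direction. By (E1), for either sign,
$$\big(\pm(Q_j-\bar Q^\pi_j)\big)_+\le\mathbf 1_{\mathcal T_j}\Big(\beta\|\phi\|_{\Lambda_j^{-1}}+P_j\big(\pm(V_{j+1}-\bar V^\pi_{j+1})\big)_+\Big).$$

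If $V_j=Q_j(\cdot,\pi_j(\cdot))$ for all $j$, unrolling along $\pi$ gives
$$|\mathbb EV_1(s_1)-\bar J_\pi(f)|\le\beta\sum_{j<h}\bar{\mathbb E}_{\pi,j}\big[\mathbf 1_{\mathcal T_j}\|\phi\|_{\Lambda_j^{-1}}\big]\le\frac{H-1}H\,\xi .$$
Together with (E2), this proves the claim for $\mathrm{Eval}$.

The same bound applies to the policy returned by $\mathrm{Opt}$. For any other $\pi$, the functions computed by $\mathrm{Opt}$ satisfy $V_j\ge Q_j(\cdot,\pi_j(\cdot))$. Unrolling with the minus sign gives $\bar J_\pi(f)\le\mathbb EV_1(s_1)+\xi$, which proves the claim for $\mathrm{Opt}$. ∎

### C.3 The Induction Step

**Lemma C.2.** *Let $h<H$. If Condition 4.5 holds for all layers below $h$, then it holds for layer $h$.*

*Proof.* Let $W$ be the final matrix at layer $h$, with columns $W_1,\dots,W_d$.

**Step 1: Errors of the list vectors.** We show, by induction along the list $Z$, that all its vectors have norm at most 2 and that each labeled vector satisfies
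$$\|W'^{-1}(\hat z-z)\|_\infty\le2B\xi.\tag{5}$$
Before rounding, the error is at most $B\xi$ by Lemma C.1. Since $\|W'\hat y\|\le2dB\le N^2$, rounding moves each coordinate by at most $N^{-3}$.

The list contains every $e_l/N$, so $\|W'^{-1}e_l\|_\infty\le2N$ whenever step (b) starts. Rounding thus adds at most $2d/N^2\le B\xi$ to the error, which proves (5). It follows that $\|\hat z\|\le\|z\|+4dB\xi\le2$, which closes the induction.

The columns of $W'$ stay in $Z$, so all entries of $W^{-1}W'$ are at most 2 in absolute value. By (5), (E3) and $6d^2B\xi=1/(2d)$,
$$\|W^{-1}(\hat z-z)\|_1\le\frac1{2d},\qquad\|W^{-1}(\hat z-\tilde z)\|_1\le\frac1{2d},\tag{6}$$
where the second inequality concerns deployed columns.

**Step 2: Untrusted pairs are rare.** The last execution of step (b) used $W'=W$ and caused no replacement. By (5), its $i$-th policy has $\bar{\mathbb E}_{\pi,h}|\psi^W_i|\le2+2B\xi$. By Lemma C.1, every policy therefore has $\bar{\mathbb E}_{\pi,h}|\psi^W_i|\le2+4B\xi\le3$. Summing over $i$ gives
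$$\bar{\mathbb E}_{\pi,h}\min\{\|W^{-1}\phi\|_1,B\}\le3d\quad\text{for all }\pi.\tag{7}$$
Markov's inequality gives the first part of Condition 4.5.

**Step 3: The first deployment supplies one direction.** Let $v=\mu_h(\mathcal S)$, so that $\langle v,\phi\rangle=1$ everywhere and $\|v\|\le\sqrt d$. Let $\omega=\max_i|\langle v,W_i\rangle|$.

An unlabeled column has $|\langle v,W_i\rangle|\le\sqrt d/N\le1$. For a labeled column, $|\langle v,z\rangle|\le1$ and (6) give $|\langle v,W_i\rangle|\le1+\omega/(2d)$. Hence $\omega\le2$.

With $y=W^{-1}\bar\phi_h$, we have $1=\langle v,\bar\phi_h\rangle\le2\|y\|_1$. So $|y_{i_0}|\ge1/(2d)$.

**Step 4: All columns are covered.** Let $x=\frac1N\sum_n\chi_n\phi_n$ be an average over one of the deployments in $\mathcal D_h$, with weights $|\chi_n|\le1$. For every vector $u$,
$$\langle u,x\rangle^2\le\frac1N\sum_n\langle u,\phi_n\rangle^2\le\frac{u^\top\Lambda_hu}N .$$
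So $\|x\|_{\Lambda_h^{-1}}\le N^{-1/2}$. This applies to $\bar\phi_h$ and to every $\tilde z$. The same bound holds for unlabeled columns because $\Lambda_h\succeq I$.

Let $\sigma=\max_i\|W_i\|_{\Lambda_h^{-1}}$, so that $\|x\|_{\Lambda_h^{-1}}\le\sigma\|W^{-1}x\|_1$ for all $x$. For $i\ne i_0$, (6) gives
$$\|W_i\|_{\Lambda_h^{-1}}\le\frac1{\sqrt N}+\frac\sigma{2d}.$$
For the remaining column, write $W_{i_0}=(\bar\phi_h-\sum_{i\ne i_0}y_iW_i)/y_{i_0}$. Since $|y_i|\le|y_{i_0}|$, Step 3 gives
$$\|W_{i_0}\|_{\Lambda_h^{-1}}\le\frac{2d}{\sqrt N}+(d-1)\Big(\frac1{\sqrt N}+\frac\sigma{2d}\Big).$$
Hence $\sigma\le3d/\sqrt N+\sigma/2$, that is, $\sigma\le6d/\sqrt N$. On $\mathcal T_h$ the minimum in (7) equals $\|W^{-1}\phi\|_1$. Multiplying (7) by $\sigma$ gives the second part of Condition 4.5. ∎

### C.4 Proof of Theorem 4.4

By Lemma C.2, Condition 4.5 holds for all $h<H$. Under any policy, the probability of meeting an untrusted pair is therefore at most $3dH/B=36d^4H\xi$. With $f=(r_1/H,\dots,r_H/H)$, this gives
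$$0\le J(\pi)-H\bar J_\pi(f)\le36d^4H^2\xi\quad\text{for all }\pi .$$
By Lemma C.1, the output loses at most
$$2H\xi+36d^4H^2\xi=O\big(d^7H^3\sqrt{\iota/N}\big),$$
which is at most $\epsilon$ when $N\ge c\,d^{14}H^6\iota/\epsilon^2$. ∎
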